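# Exact Convergence Orders of Higher-Order LDG Methods for Box-Constrained Dirichlet Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by raising the polynomial degree in the local discontinuous Galerkin method of Benner, Hinze and Yücel for box-constrained $L^2$ Dirichlet boundary control. We treat convection–diffusion equations with constant coefficients and smooth data on a convex polygon, every degree $k\ge2$, and meshes suitably graded towards the corners only. Without any assumption on the active set, the control converges with order $3/2$ under full discretization, with order $2$ after postprocessing, and with order $\min\{k,5/2\}$ under variational discretization. The state error is $O(h^2|\ln h|^{1/2})$ for the full and $O(h^2)$ for the variational discretization. Each of these five bounds, including the logarithm, is attained for suitable data and meshes.

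## 1 Introduction

On a convex polygon $\Omega\subset\mathbb R^2$ with boundary $\Gamma$, we study the problem

$$\min_{u\in U^{\rm ad}}\ \tfrac12\|y-y^d\|_{0,\Omega}^2+\tfrac\omega2\|u\|_{0,\Gamma}^2 \tag{1.1}$$

subject to

$$Ly:=-\epsilon\Delta y+\beta\cdot\nabla y+\alpha y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma, \tag{1.2}$$

where $U^{\rm ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}$.

Benner, Hinze and Yücel [1] discretize (1.2) by the local discontinuous Galerkin (LDG) method of degree $k=1$. They either restrict the control to admissible piecewise polynomials (*full discretization*) or leave it undiscretized (*variational discretization* [2]). Their analysis leads to the rate $h^{1/2}$ in both cases. They note that the variational concept gives no better estimate, and expect additional regularity to help only for $k\ge2$ [1, Remark 4.4]. We ask how far the rate can be raised for these degrees, and whether the two concepts then differ.

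**Contribution:** For constant coefficients, smooth data and the corner-graded meshes (3.1), we prove the following $L^2$ error bounds for every $k\ge2$ (Theorems 4.5 and 4.7).

| | control | state |
|---|---|---|
| full discretization | $h^{3/2}$ | $h^2\lvert\ln h\rvert^{1/2}$ |
| full discretization, postprocessed as in [3] | $h^2$ | |
| variational discretization | $h^{\min\{k,5/2\}}$ | $h^2$ |

The active set may have infinitely many components, and strict complementarity is not required. None of the five entries can be improved. Suppose that the optimal control meets a bound with nonzero slope at some point other than a corner; Example 5.1 provides such data on every convex polygon. Then:

- On every mesh family of our class, no truncated piecewise polynomial of fixed degree approximates $u$ better than $h^{5/2}$, and no piecewise polynomial of fixed degree approximates $y$ better than $h^2$ (Theorem 5.3).
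- The three bounds for the full discretization are attained if this point lies in an explicit part of its mesh edge (Theorem 5.5).
- For $k=2$, the order $2$ of the variational control is attained on suitable meshes (Theorem 5.7).

For $k\ge3$, the three treatments of the control therefore have three different orders, and increasing $k$ further changes none of them.

For conforming linear elements, the analysis of (1.1) on polygons goes back to Casas and Raymond [4]. The orders were improved in [5], using the regularity theory of [6]. On superconvergence meshes they come close to $3/2$; in the constrained case the underlying regularity is obtained for controls with finitely many kinks. Order $3/2$ on smooth domains and special meshes is due to [7]. Pfefferer and Vexler [8] treat both control concepts on convex polyhedra and obtain the same orders for both, at most one.

Without constraints, better estimates for the state were derived by duality in [9], and hybridizable DG methods were shown to converge with orders below $3/2$ in [10, 11]. Also without constraints, almost second order was reached in [12] by using boundary edges of length $h^2$. For active box constraints we know no published a priori order above $3/2$, and no result that separates the two control concepts.

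Our flux estimate is related to the boundary flux estimates in [13, 14, 15], and its distance weights are inspired by [8, 12]. The comparison of the discrete control with a nearby auxiliary control follows Meyer and Rösch [3]. For distributed control, the use of variational discretization with higher-order elements appears in [16].

Section 2 establishes the regularity of the solution, and Section 3 describes the scheme. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Regularity and optimality system

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\Gamma$ and $\langle\cdot,\cdot\rangle$ for those of $L^2(\Gamma)$. Other sets are indicated by subscripts. A prime denotes the tangential derivative. The distance to $\Gamma$ is $d$, the distance to the nearest corner is $r$, and the largest interior angle is $\theta<\pi$. Constants in $\lesssim$ and $\sim$ do not depend on the mesh parameter $h$, but may depend on all other data.

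**Assumption 2.1.** The quantities $\epsilon,\omega>0$, $\beta\in\mathbb R^2$, $\alpha\ge0$ and $u_a<u_b$ are real constants, and $f,y^d\in C^\infty(\overline\Omega)$.

This is assumed throughout. For the solution $\phi\in H_0^1(\Omega)$ of $L^*\phi=g$, we use the classical estimates [17, 18]

$$\sum_{j=0}^2\|r^{b-2+j}D^j\phi\|\lesssim\|r^bg\|\quad(0\le b\le1),\qquad \|rD^3\phi\|\lesssim\|r\nabla g\|+\|g\|, \tag{2.1}$$

$$\|\phi\|_{W^{2,p}(\Omega)}\lesssim\|g\|_{L^p(\Omega)}\qquad(2\le p<\infty,\ \ 2-2/p<\pi/\theta). \tag{2.2}$$

Adding the first estimate for the exponents $b$ and $0$ gives, uniformly in $t\ge0$,

$$\|(r+t)^bD^2\phi\|\lesssim\|(r+t)^bg\|\qquad(0\le b\le1). \tag{2.3}$$

Let $Sw$ be the very weak solution of (1.2) with $f=0$ and boundary data $w$. Thus $S^*g=-\epsilon\partial_n\phi$. The operator $S$ maps $L^2(\Gamma)$ boundedly into $H^{1/2}(\Omega)\subset L^4(\Omega)$; see [1, Section 2]. By (2.2) and symmetry,

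$$S^*S:L^2(\Gamma)\to L^\infty(\Gamma)\quad\text{and}\quad S^*S:L^1(\Gamma)\to L^2(\Gamma)\quad\text{are bounded.} \tag{2.4}$$

Let $P$ be the pointwise projection onto $[u_a,u_b]$. The optimal state $y\in H^1(\Omega)$, the adjoint state $z\in H^2(\Omega)\cap H^1_0(\Omega)$ and the optimal control satisfy [1, Section 2]

$$L^*z=y-y^d,\qquad u=P\lambda,\qquad \lambda:=\frac\epsilon\omega\,\partial_nz=-\frac1\omega S^*(y-y^d). \tag{2.5}$$

Fix $0<\gamma<\min\{1,\pi/\theta-1\}$ and a small $R_0>0$. We cover $\Omega$ by *patches*: the set $\{r>R_0/4\}$, and the sectors $\{x\in\Omega:R/4<|x-c|<2R\}$ with $c$ a corner and $R=2^{-j}R_0$, $j\geq 0$. On a sector we rescale by

$$z_R(x)=R^{-1-\gamma}z(c+Rx),\qquad v_R(x)=R^{-\gamma}\big(v(c+Rx)-v(c)\big)\quad\text{for }v=y,u,\lambda .$$

On the first patch we put $R=1$ and do not rescale.

**Lemma 2.2.** We have $y\in W^{1,p}(\Omega)$ for $p=2/(1-\gamma)$. Uniformly over the rescaled patches, $y_R$ is bounded in $B^2_{2,\infty}$ and $z_R$ in $B^4_{2,\infty}$. On their straight sides, $\lambda_R$ is uniformly bounded in $H^2$ and $u_R'$ in $BV$.

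*Proof.* By (2.2), $z\in W^{2,p}(\Omega)\subset C^{1,\gamma}(\overline\Omega)$. Since $z=0$ on $\Gamma$, its gradient vanishes at the corners. Hence $|z|\lesssim r^{1+\gamma}$, and $\lambda$ and $u$ belong to $W^{1-1/p,p}(\Gamma)$. The Dirichlet problem on a convex domain is well posed in $W^{1,p}$ [19], so $y\in W^{1,p}(\Omega)\subset C^{0,\gamma}(\overline\Omega)$. Consequently, on slightly enlarged patches, $z_R$ is bounded in $L^\infty$ and $y_R$ in $H^1$.

These functions solve uniformly elliptic equations with bounded constant coefficients. Up to terms that are bounded in every $C^m$, the right-hand sides are $Ry_R$ for $z_R$ and $0$ for $y_R$. Moreover, $u_R$ is a truncation of $\lambda_R$, up to an additive constant. Local regularity at a flat boundary, applied on successively smaller sets, gives uniform bounds for

$$z_R\in H^3,\quad u_R\in H^1,\quad y_R\in H^{3/2},\quad z_R\in H^{7/2},\quad \lambda_R\in H^2,$$

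in this order.

Next, let $g\in W^{2,1}$ on an interval. Kato's inequality shows that $(g_+)''+|g''|$ is a nonnegative measure, and its mass is at most $2\|g'\|_{L^\infty}+\|g''\|_{L^1}$; compare [20]. The truncation of $g$ to $[a,b]$ is $a+(g-a)_+-(g-b)_+$. Therefore $u_R'$ is bounded in $BV\subset B^{1/2}_{2,\infty}$. The local regularity estimates extend to Besov spaces by real interpolation, and they give the assertions on $y_R$ and $z_R$. ∎

## 3 Local discontinuous Galerkin formulation

Fix $k\ge2$ and a grading parameter $\mu$ with $0<\mu\le1/5$ and $\mu<\pi/\theta-1$. From now on we take $\gamma>\mu$. We call a family of conforming, shape-regular triangulations $\mathcal T_h$ *admissible* if the element diameters satisfy

$$h_K\sim\mathsf h(x)\ \text{ for }x\in K,\qquad\text{where}\quad\mathsf h:=h\rho^{1-\mu},\quad\rho:=r+h^{1/\mu}. \tag{3.1}$$

These meshes have $O(h^{-2})$ triangles and $O(h^{-1})$ boundary edges, and they are quasi-uniform away from the corners. All statements below concern admissible families and sufficiently small $h$. With $\sigma:=d+\mathsf h$, we have

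$$\mathsf h\le\rho,\qquad|\nabla\mathsf h|\le\mathsf h/\rho,\qquad\mathsf h\le\sigma\le2\rho .$$

Let $V_h$ and $U_h$ be the spaces of discontinuous piecewise polynomials of degree $k$ on $\Omega$ and $\Gamma$. Fix a vector $\mathbf a\ne0$ and a penalty parameter $\eta>0$. For a piecewise $H^1$ function $v$ and boundary data $w$, we define traces as follows.

- On an interior edge, $\hat v$ is the upwind value of $v$ with respect to $\mathbf a$, or the average if the edge is parallel to $\mathbf a$. The trace $\tilde v$ is defined in the same way with $\beta$, and $[v]_w$ is the jump of $v$.
- On $\Gamma$, we set $\hat v=w$ and $[v]_w=v-w$. We set $\tilde v=w$ where $\beta\cdot\mathbf n<0$, and $\tilde v=v$ elsewhere.

The discrete gradient $G(v,w)\in V_h^2$ is given by

$$(G(v,w),\mathbf r)_K=-(v,\nabla\cdot\mathbf r)_K+\langle\hat v,\mathbf r\cdot\mathbf n\rangle_{\partial K}\qquad\forall\,\mathbf r\in\mathbb P_k(K)^2. \tag{3.2}$$

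After elimination of the flux $\mathbf q_h=-\epsilon^{1/2}G$, the LDG form is

$$\begin{aligned}B(v,w;\varphi)={}&\epsilon\,(G(v,w),G(\varphi,0))+\epsilon\eta\sum_Eh_E^{-1}\langle[v]_w,[\varphi]_0\rangle_E\\&+\sum_K\Big((\beta\cdot\nabla v+\alpha v,\varphi)_K+\langle(\tilde v-v)\beta\cdot\mathbf n,\varphi\rangle_{\partial K}\Big).\end{aligned}$$

The scaling of [1] corresponds to $\eta=\epsilon^{1/2}$. Our penalty has the stabilizing sign of [21]. It is printed with the opposite sign in [1], which we read as a misprint, since the analysis there rests on [21].

We measure errors by

$$N_K(v,w)^2=\|v\|_{1,K}^2+\sum_{E\subset\partial K}h_E^{-1}\|[v]_w\|_E^2 .$$

For $v\in V_h$, the jump terms bound $\|G(v,w)-\nabla v\|_K^2$, and $B(\cdot,0;\cdot)$ is positive definite. So the discrete state $y_h(w)\in V_h$ is well defined by $B(y_h(w),w;\varphi)=(f,\varphi)$ for all $\varphi\in V_h$. We write $S_hw$ for the solution with $f=0$. Since $S_h$ vanishes on $U_h^\perp$, the range of $S_h^*$ lies in $U_h$.

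The discrete problem minimizes (1.1), with $y_h(w)$ as the state, over $U_h^{\rm ad}=U^{\rm ad}$ (variational discretization) or over $U_h^{\rm ad}=U^{\rm ad}\cap U_h$ (full discretization). Let $P_h$ be the $L^2(\Gamma)$ projection onto $U^{\rm ad}\cap U_h$; it acts on each edge separately. The solution $(u_h,y_h)$ is characterized by

$$u_h=P\lambda_h\quad\text{or}\quad u_h=P_h\lambda_h,\ \text{ respectively},\qquad\lambda_h:=-\frac1\omega S_h^*(y_h-y^d)\in U_h. \tag{3.3}$$

In the fully discrete case, the *postprocessed control* is $P\lambda_h$.

## 4 Error estimates

### 4.1 Estimates for the state and adjoint equations

For $Y\in H^1(\Omega)$ with $LY\in L^2(\Omega)$, let $R_hY$ be the LDG solution with data $LY$ and $Y|_\Gamma$. Put $e=Y-R_hY$ and $N_K(e)=N_K(e,0)$. Let $Y_I$ be the Scott–Zhang interpolant and $I$ the Lagrange interpolation operator, both of degree $k$, and set

$$A_K(Y)=|Y-Y_I|_{1,K}+h_K^{-1}\|Y-Y_I\|_K,\qquad D_K(\phi)=\|\phi-I\phi\|_{1,K}+h_K|\phi-I\phi|_{2,K}.$$

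Let $K^*$ be the union of the elements touching $K$. Then $A_K(Y)\lesssim h_K^{j-1}|Y|_{j,K^*}$ for $1\le j\le k+1$, and $D_K(\phi)\lesssim h_K^{j-1}|\phi|_{j,K}$ for $2\le j\le k+1$. For a weight $m$ with barycentre values $m_K$, we abbreviate $|mN(e)|^2=\sum_Km_K^2N_K(e)^2$, and likewise for $A$ and $D$.

**Lemma 4.1.** For $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$,

$$|(e,L^*\phi)|\lesssim\sum_KN_K(e)D_K(\phi). \tag{4.1}$$

In particular, for $g\in H^1(\Omega)$,

$$\|e\|\lesssim h|N(e)|,\qquad|(e,g)|\lesssim h^2|N(e)|\,\big(\|r\nabla g\|+\|g\|\big). \tag{4.2}$$

*Proof.* For piecewise $H^2$ functions $\chi\in H_0^1(\Omega)$, let

$$\mathcal B(\chi)=\epsilon\sum_K\big((\nabla e,\nabla\chi)_K+\langle\hat e-e,\partial_n\chi\rangle_{\partial K}\big)+(e,\alpha\chi-\beta\cdot\nabla\chi),$$

where $\hat e=0$ on $\Gamma$. Since $\hat e$ is single valued, integration by parts gives $\mathcal B(\phi)=(e,L^*\phi)$. By (3.2),

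$$\mathcal B(I\phi)=(LY,I\phi)-B(R_hY,Y|_\Gamma;I\phi)=0.$$

The scaled trace inequality, applied to $\mathcal B(\phi-I\phi)$, proves (4.1).

The first bound in (4.2) follows from $H^2$ regularity. For the second, use (2.1), together with $h_K^2\lesssim h^2r$ on elements not touching a corner and $h_K\lesssim h^5$ on the others. ∎

**Lemma 4.2.** Let $m$ and $\ell$ be positive Lipschitz functions that vary by a bounded factor on each element. Suppose that $\mathsf h\lesssim\ell\lesssim1$ and $|\nabla m|\lesssim m/\ell$. Then

$$|mN(e)|\lesssim|mA(Y)|+\|m\mathsf h\,LY\|+\|me/\ell\| . \tag{4.3}$$

*Proof.* We use a moment-preserving smoother, as in [22]. For $\varphi\in V_h$, nodal averaging followed by corrections with edge and element bubbles gives $J\varphi\in H_0^1(\Omega)$ with two properties. Its moments up to degree $k$ equal those of $\varphi$ on elements and those of $\hat\varphi$, taken with zero boundary data, on edges. It also satisfies

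$$\|J\varphi\|_{1,K}+h_K^{-1}\|\varphi-J\varphi\|_K\lesssim\sum_{K'\subset K^*}N_{K'}(\varphi,0).$$

By (3.2), $\nabla J\varphi-G(\varphi,0)$ is orthogonal to $V_h^2$. Hence $B(Y_I,Y_I|_\Gamma;\varphi)=\mathcal A(Y_I,J\varphi)$, where $\mathcal A$ is the usual bilinear form of $L$. For $v=R_hY-Y_I$ and $w=(Y-Y_I)|_\Gamma$, we obtain

$$B(v,w;\varphi)=\mathcal A(Y-Y_I,J\varphi)+(LY,\varphi-J\varphi). \tag{4.4}$$

Choose $\varphi|_K=m_K^2v$, and put $T_K=\ell_K^{-1}\|v\|_{K^*}+h_K^{-1/2}\|w\|_{\partial K\cap\Gamma}$. Neighbouring elements satisfy $|m_K^2-m_{K'}^2|\lesssim m_K^2h_K/\ell_K$. Therefore

$$\|G(\varphi,0)-m_K^2G(v,w)\|_K+\sum_{E\subset\partial K}h_E^{-1/2}\big\|[\varphi]_0-m_K^2[v]_w\big\|_E\lesssim m_K^2T_K .$$

The convection and reaction terms on $K$ are at most $Cm_K^2N_K(v,w)\|v\|_K$, and $\|v\|_K\lesssim T_K$. With $X=|mN(v,w)|$ and $T=|mT_\bullet|:=(\sum_K m_K^2T_K^2)^{1/2}$, identity (4.4) now gives

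$$X^2\lesssim XT+T^2+\big(|mA(Y)|+\|m\mathsf h\,LY\|\big)(X+T).$$

Finally, $T\lesssim\|me/\ell\|+|mA(Y)|$ and $|mN(e)|\lesssim X+|mA(Y)|$. ∎

The next result estimates the discrete boundary flux. Its weight decays with the distance to $\Gamma$, which is what avoids any loss for $k=2$ and $k=3$.

**Proposition 4.3.** For $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$,

$$\|(S^*-S_h^*)L^*\phi\|_\Gamma\lesssim\mathcal E(\phi):=|\mathsf h^{1/2}\sigma^{-1}D(\phi)| . \tag{4.5}$$

In particular, $\|S-S_h\|_{L^2(\Gamma)\to L^2(\Omega)}\lesssim h^{1/2}$.

*Proof.* Let $\|w\|_\Gamma=1$. On each boundary edge, let $w^\circ$ be the product of the quadratic edge bubble and a polynomial of degree $k$, chosen so that $w-w^\circ\perp U_h$. Then $\|w^\circ\|_\Gamma\lesssim1$. Moreover, $w^\circ$ has an extension $W\in H^1(\Omega)$, supported in the boundary triangles, with $\|\mathsf h^{1/2}\nabla W\|+\|\mathsf h^{-1/2}W\|\lesssim1$. Put $Y=Sw^\circ$. Then $R_hY=S_hw$, so $e=Y-S_hw$.

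*Step 1.* The trace inequality on each patch and (2.1) with $b=1/2$ give $\|S^*g\|_\Gamma\lesssim\|r^{1/2}g\|$. By duality, $\|r^{-1/2}Y\|\lesssim1$. We test $LY=0$ with $\mathsf h(Y-W)$ and use $|\nabla\mathsf h|\,\mathsf h^{-1/2}\le\rho^{-1/2}\le\mathsf h^{-1/2}$. This gives

$$\|Y\|+\|\mathsf h^{1/2}\nabla Y\|\lesssim1. \tag{4.6}$$

*Step 2.* For $1\le\Lambda\le h^{-1/\mu}$, take $\ell=r+\Lambda h^{1/\mu}$ and $m=(h\ell^{1-\mu})^{1/2}$. These weights satisfy the hypotheses of Lemma 4.2 uniformly in $\Lambda$, and $\mathsf h/\ell\le\Lambda^{-\mu}$. By (4.1) and (2.3) with $b=(1+\mu)/2$,

$$|(e,g)|\lesssim\Lambda^{-\mu}|mN(e)|\,\|\ell g/m\|,\qquad\text{and so}\qquad\|me/\ell\|\lesssim\Lambda^{-\mu}|mN(e)| .$$

Fix $\Lambda$ so large that this term can be absorbed in (4.3). Then $m\sim\mathsf h^{1/2}$, and (4.6) yields $|\mathsf h^{1/2}N(e)|\lesssim1$. Another application of (4.1) and (2.3), now with $b=(1-\mu)/2$, shows that

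$$\|\mathsf h^{-1/2}e\|\lesssim1. \tag{4.7}$$

*Step 3.* Take $m=\sigma\mathsf h^{-1/2}$ and $\ell=\sigma$. If $K^*$ touches $\Gamma$, then $\sigma\sim\mathsf h$ on $K^*$. Otherwise $\sigma\sim d$ on $K^*$. Thus

$$|mA(Y)|\lesssim\|\mathsf h^{1/2}\nabla Y\|+\|\mathsf h^{1/2}d\,D^2Y\|\lesssim\|\mathsf h^{1/2}\nabla Y\| .$$

The last step is Caccioppoli's inequality for the solutions $\partial_iY$ on the discs of radius $d(x)/2$ about $x$, where $\mathsf h$ varies by a bounded factor. From (4.3), (4.6) and (4.7) we obtain $|\sigma\mathsf h^{-1/2}N(e)|\lesssim1$.

Since $\partial_nI\phi\in U_h$, we have

$$((S-S_h)w,L^*\phi)=(e,L^*\phi)-\epsilon\langle w-w^\circ,\partial_n(\phi-I\phi)\rangle .$$

The first term is $\lesssim\mathcal E(\phi)$ by (4.1), and the second by the trace inequality. This proves (4.5). The last assertion follows from $\mathcal E(\phi)\lesssim h^{1/2}|\phi|_{2,\Omega}$. ∎

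From now on, let $\kappa=\min\{k,5/2\}$ and $\varrho_h=(S^*-S_h^*)(y-y^d)$.

**Lemma 4.4.** The optimal state satisfies

$$\|y-R_hy\|\lesssim h^2,\qquad\|S_h^*(y-R_hy)\|_\Gamma\lesssim h^{5/2},\qquad\|\varrho_h\|_\Gamma\lesssim h^\kappa .$$

*Proof.* Call the elements within distance $C_0h^{1/\mu}$ of a corner the *core*. If $C_0$ is large, then for every other element $K$ the set $K^*$ lies in one patch. On a rescaled patch, the mesh is quasi-uniform with size $t=hR^{-\mu}$.

By Lemma 2.2 and $B^2_{2,\infty}=(H^1,H^3)_{1/2,\infty}$, a patch contributes at most $CR^\gamma t=ChR^{\gamma-\mu}$ to $|A(y)|$. By Hölder's inequality, the core contributes at most $Ch^{\gamma/\mu}$. Hence $|A(y)|\lesssim h$. We apply (4.3) with $m=\ell=1$ and absorb its last term by (4.2). This gives $|N(y-R_hy)|\lesssim h$ and the first estimate.

For $\|w\|_\Gamma=1$, write $S_hw=Y-e$ as in the proof of Proposition 4.3. By (4.6) and (4.7), $\|r\nabla Y\|+\|Y\|\lesssim h^{-1/2}$ and $\|e\|\lesssim h^{1/2}$. So (4.2) gives $|(y-R_hy,S_hw)|\lesssim h^{5/2}$, which is the second estimate.

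It remains to bound $\mathcal E(z)$. The core contributes at most $Ch^{1/(2\mu)}\lesssim h^{5/2}$. A patch contributes at most $CR^{1/2+\gamma}\mathcal E_R(z_R)$, where the rescaled seminorm $\mathcal E_R$ satisfies

$$\mathcal E_R(\psi)\lesssim t^{j-1/2}\|(d+t)^{-1}D^j\psi\|\qquad(2\le j\le k+1).$$

Here $d$ and all norms refer to the rescaled patch.

If $k=2$, the trace theorem on lines parallel to the boundary gives $\|(d+t)^{-1}g\|\lesssim t^{-1/2}\|g\|_{H^{3/4}}$. Hence $\mathcal E_R(z_R)\lesssim t^2\|z_R\|_{H^{15/4}}\lesssim t^2$.

If $k\ge3$, we take $j=3$ and $j=4$ and use Hardy's inequality $\|d^{-1/4}g\|\lesssim\|g\|_{H^{1/4}}$. This gives

$$\mathcal E_R(\psi)\lesssim t^{3/2}\|\psi\|_{H^3},\qquad\mathcal E_R(\psi)\lesssim t^{11/4}\|\psi\|_{H^{17/4}} .$$

Since $B^4_{2,\infty}=(H^3,H^{17/4})_{4/5,\infty}$, it follows that $\mathcal E_R(z_R)\lesssim t^{5/2}$.

In both cases the contributions $R^{1/2+\gamma}(hR^{-\mu})^\kappa$ sum to $O(h^\kappa)$, because $\mu\kappa\le1/2$. ∎

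### 4.2 Estimates for the control problem

Put $\bar u=P\lambda=u$ in the variational case and $\bar u=P_h\lambda$ in the fully discrete case. Since $y_h=R_hy+S_h(u_h-u)$, equations (2.5) and (3.3) give

$$\omega(\lambda_h-\lambda)=\varrho_h+S_h^*(y-R_hy)-S_h^*S_h(u_h-u). \tag{4.8}$$

The controls $u_h$ and $\bar u$ are the projections of $\lambda_h$ and $\lambda$ onto the same convex set. Hence $\|u_h-\bar u\|_\Gamma^2\le\langle\lambda_h-\lambda,u_h-\bar u\rangle$. We insert (4.8), drop the term $-\|S_h(u_h-\bar u)\|^2$ and use Lemma 4.4 to obtain

$$\|u_h-\bar u\|_\Gamma+\|\lambda_h-\lambda\|_\Gamma\lesssim h^\kappa+\|S_h^*S_h(\bar u-u)\|_\Gamma . \tag{4.9}$$

The bound for $\lambda_h-\lambda$ follows from that for $u_h-\bar u$, by (4.8) and the uniform boundedness of $S_h$.

**Theorem 4.5.** For $k\ge2$ and admissible meshes, the variational discretization satisfies

$$\|u-u_h\|_\Gamma+\|\lambda-\lambda_h\|_\Gamma\lesssim h^{\min\{k,5/2\}},\qquad\|y-y_h\|\lesssim h^2 .$$

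*Proof.* Use (4.9) with $\bar u=u$, the identity $y_h=R_hy+S_h(u_h-u)$, and Lemma 4.4. ∎

In the fully discrete case we must also estimate the defect $\delta:=P_h\lambda-P\lambda$.

**Lemma 4.6.** We have $\sum_{E\subset\Gamma}\|\delta\|_E\lesssim h^{3/2}$. If $E$ does not touch a corner and $\lambda$ takes neither of the values $u_a,u_b$ in the interior of $E$, then $\|\delta\|_E\lesssim h_E^2\|\lambda''\|_E$.

*Proof.* Let $E$ be an edge not touching a corner, let $l$ be the linear interpolant of $\lambda$ on $E$, and put $V_E=\operatorname{Var}_E(u')+\|\lambda''\|_{L^1(E)}$. Both projections are nonexpansive, so

$$\|\delta\|_E\le2\|\lambda-l\|_E+\|P_hl-Pl\|_E .$$

If $Pl$ is affine, then $P_hl=Pl$. This proves the second assertion.

Otherwise, one of the bounds, say $c$, lies strictly between the end values of $\lambda$. Then $u'=0$ on one subinterval of $E$ and $u'=\lambda'$ on another, which implies $|l'|\le V_E$. Since $P_hc=Pc$, we get $\|P_hl-Pl\|_E\le2\|l-c\|_E\le2h_E^{3/2}V_E$.

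In either case $\|\delta\|_E\lesssim h_E^{3/2}V_E$. By Lemma 2.2, the sum of the $V_E$ over a patch is at most $CR^{\gamma-1}$, and $\sum_R(hR^{1-\mu})^{3/2}R^{\gamma-1}\lesssim h^{3/2}$. The core has a bounded number of edges, and on each of them $\|\delta\|_E\le(u_b-u_a)h_E^{1/2}\lesssim h^{5/2}$. ∎

**Theorem 4.7.** For $k\ge2$ and admissible meshes, the full discretization satisfies

$$\|u-u_h\|_\Gamma\lesssim h^{3/2},\qquad\|u-P\lambda_h\|_\Gamma\le\|\lambda-\lambda_h\|_\Gamma\lesssim h^2,\qquad\|y-y_h\|\lesssim h^2|\ln h|^{1/2}.$$

Moreover,

$$\|u_h-u-\delta\|_\Gamma+\|y_h-y-S\delta\|\lesssim h^2. \tag{4.10}$$

*Proof.* Lemma 4.6 gives $\|\delta\|_\Gamma\lesssim h^{3/2}$ and $\|\delta\|_{L^1(\Gamma)}\lesssim h^2$. By Proposition 4.3 and (2.4),

$$\|S_h^*S_h\delta\|_\Gamma\lesssim\|S^*S\delta\|_\Gamma+h^{1/2}\|\delta\|_\Gamma\lesssim h^2 .$$

So (4.9) proves all assertions about the controls. The second part of (4.10) follows from

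$$y_h-y-S\delta=(R_hy-y)+S_h(u_h-\bar u)+(S_h-S)\delta .$$

On a side of $\Omega$, we have $\|v\|_{L^q}\lesssim\sqrt q\,\|v\|_{H^{1/2}}$ for $q\ge2$. Taking $q=|\ln h_E|\sim|\ln h|$ yields $\|S^*g\|_E\lesssim(h|\ln h|)^{1/2}\|g\|$. By duality,

$$\|S\delta\|\lesssim(h|\ln h|)^{1/2}\sum_E\|\delta\|_E\lesssim h^2|\ln h|^{1/2}.\qquad∎$$

## 5 Lower bounds and examples

A *junction* is a point $x_0\in\Gamma$, not a corner, with $\lambda(x_0)\in\{u_a,u_b\}$ and $\lambda'(x_0)\ne0$.

**Example 5.1.** For every convex polygon and all constants in Assumption 2.1, there are smooth data whose solution has a junction.

To see this, let $x_1$ be arc length measured from an interior point of a side. Choose $g_0\in C_c^\infty(\mathbb R)$ with $g_0(t)=t$ on $[-1,1]$, and put $g=Ag_0(x_1/\tau)$, with $A$ large and $\tau$ small. Choose $\phi\in C^\infty(\overline\Omega)$ with $\phi=0$ and $-\epsilon\partial_n\phi=\omega g$ on $\Gamma$. For $f=0$ and $y^d=L^*\phi$, formula (2.5) reads

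$$\lambda=g-\omega^{-1}S^*Su .$$

Since $u$ is admissible, $Su$ is bounded in $H^{1/2}(\Omega)$ independently of $A$ and $\tau$. Near $x_1=0$, local regularity therefore bounds $S^*Su$ in $H^1$ independently of $A$ and $\tau$. Fix $A$ so large that $\lambda(-\tau)<u_a$ and $\lambda(\tau)>u_b$.

The local $H^1$ norm of $u=P\lambda$ is then $O(\tau^{-1/2})$, and so is the local $H^2$ norm of $S^*Su$. Hence $\lambda'=A/\tau+O(\tau^{-1/2})>0$ on $[-\tau,\tau]$ for small $\tau$, and this interval contains two junctions.

For the rest of this section we fix a junction. We choose coordinates with $x_0=0$ and $\Omega\subset\{x_2>0\}$, such that $u_a<\lambda<u_b$ for small $x_1>0$. We put $s=\lambda'(0)$ and $\mathsf x=x_1+ix_2$.

### 5.1 Barriers for all degrees

**Lemma 5.2.** Near the junction,

$$y=-\frac s\pi\operatorname{Im}(\mathsf x\log\mathsf x)+y_1,\qquad\lambda=\frac s{4\pi\omega}\,x_1^2\ln|x_1|+\lambda_1,$$

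with $y_1\in H^{5/2}$ and $\lambda_1\in H^3$.

*Proof.* All regularity statements are local. Since $\lambda\in H^2$, we have $u-s(x_1)_+\in H^2$. The harmonic function $\operatorname{Im}(\mathsf x\log\mathsf x)$ has boundary values $\pi\min\{x_1,0\}$ and belongs to $H^t$ for all $t<2$. Thus $y_1$ has boundary values in $H^2$, and $Ly_1\in H^{1/2}$. This gives $y_1\in H^{5/2}$.

The function $Z=-\frac s{4\pi\epsilon}\,x_2\operatorname{Re}(\mathsf x^2\log\mathsf x)$ vanishes for $x_2=0$ and belongs to $H^t$ for all $t<4$. It satisfies

$$-\epsilon\Delta Z=-\frac s\pi\operatorname{Im}(\mathsf x\log\mathsf x)-\frac s{2\pi}x_2 .$$

Hence $L^*(z-Z)\in H^{5/2}$, and so $z-Z\in H^{9/2}$. It remains to use $\lambda=-\epsilon\omega^{-1}\partial_2z$. ∎

**Theorem 5.3.** Suppose that the solution has a junction. For every $k\ge2$ and every admissible mesh family,

$$\inf_{p\in U_h}\|u-Pp\|_\Gamma\gtrsim h^{5/2},\qquad\inf_{v\in V_h}\|y-v\|\gtrsim h^2 .$$

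This holds even if the junction is a mesh node.

*Proof.* Take the first edge contained in $\{x_1\ge0\}$, and write its right half as $hJ_h$. The intervals $J_h$ lie in a compact subset of $(0,\infty)$, and their lengths are bounded below. On $hJ_h$, the function $u=\lambda$ has distance at least $ch$ from both bounds. Therefore

$$|u-Pp|\ge\min\{|\lambda-p|,h^2\}\quad\text{on }hJ_h.$$

By Lemma 5.2 and $H^3\subset C^{2,1/2}$, there is a polynomial $p^\circ$ of degree $k$ such that

$$h^{-2}(\lambda-p)(ht)=\frac s{4\pi\omega}\,t^2\ln t-p^\circ(t)+O(h^{1/2}),\qquad t\in J_h .$$

If the first assertion failed, a sequence of polynomials of degree $k$ would converge in measure to $t^2\ln t$ on a fixed interval. This is impossible, since $\mathbb P_k$ is closed under convergence in measure.

For the second assertion, note that an element containing $x_0$ contains a disc of radius $ch$. Dilation by $h$ multiplies $\operatorname{Im}(\mathsf x\log\mathsf x)$ by $h$, up to a linear function. By compactness of the rescaled discs, its $L^2$ distance to $\mathbb P_k$ on the disc is at least $ch^2$. The distance of $y_1$ to $\mathbb P_k$ there is $O(h^{5/2})$. ∎

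### 5.2 The full discretization

Write the edge containing the junction as $E_*=[-\xi_hh_*,(1-\xi_h)h_*]$, where $h_*\sim h$ and $0\le\xi_h\le1$. Let $P_+$ be the $L^2(0,1)$ projection onto the nonnegative polynomials of degree $k$. Define the *mass defect*

$$M_k(\xi)=\int_0^1\big(P_+(t-\xi)-(t-\xi)_+\big)\,dt .$$

Let $\xi^{(k)}<1$ be the largest node of a Gauss rule on $(0,1)$ that is exact for degree $k+1$. For $\xi\ge\xi^{(k)}$, every nonnegative $p\in\mathbb P_k$ satisfies $\int_0^1(t-\xi)p\,dt\le0$, so $P_+(t-\xi)=0$. Thus

$$M_k(\xi)=-\tfrac12(1-\xi)^2\ne0\qquad\text{for }\xi^{(k)}\le\xi<1. \tag{5.1}$$

Any prescribed value of $\xi_h$ can be realized in an admissible family, by a smooth tangential displacement of the nodes of size $O(h)$ near $x_0$.

The defect on $E_*$ acts on the state like a point mass. To make this precise, put

$$\mathcal K_t(x)=\frac{x_2}{\pi|x|^2}\,\mathbf 1_{\{|x|>2t\}},\qquad\text{so that}\qquad\|\mathcal K_t\|^2=\frac{|\ln t|}{2\pi}+O(1).$$

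**Lemma 5.4.** If $t$ is small and $w\in L^2(\Gamma)$ is supported in $[-t,t]$, then, uniformly in $t$,

$$\Big\|Sw-\Big(\int_\Gamma w\Big)\mathcal K_t\Big\|\lesssim t^{1/2}\|w\|_\Gamma .$$

*Proof.* Let $Hw$ be the Poisson integral of $w$ in the half-plane. Its $L^2$ norm on each horizontal line is at most $\|w\|_\Gamma$. So its norm on $\{|x|<2t\}$ is at most $Ct^{1/2}\|w\|_\Gamma$. For $|x|>2t$, we have

$$\Big|Hw-\Big(\int_\Gamma w\Big)\mathcal K_t\Big|\lesssim t|x|^{-2}\|w\|_{L^1}.$$

Since $\|w\|_{L^1}\lesssim t^{1/2}\|w\|_\Gamma$, the assertion holds with $H$ in place of $S$.

Let $\chi$ be a fixed cutoff that equals $1$ near $x_0$ and vanishes near the other sides. For $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$,

$$(Sw-\chi Hw,L^*\phi)=(Hw,\,-\epsilon\Delta(\chi\phi)-\chi L^*\phi).$$

The second derivatives of $\phi$ cancel on the right. This side is therefore bounded by $C\|Hw\|_{L^{3/2}(\Omega)}\|\phi\|_{W^{1,3}(\Omega)}\lesssim\|w\|_{L^1}\|L^*\phi\|$. Also $\|(1-\chi)Hw\|\lesssim\|w\|_{L^1}$. Hence $\|Sw-Hw\|\lesssim\|w\|_{L^1}$. ∎

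**Theorem 5.5.** Let $k\ge2$, and suppose that the solution has a junction. Consider an admissible family for which $|M_k(\xi_h)|$ is bounded away from zero. By (5.1), this holds if $\xi_h$ stays in a compact subset of $[\xi^{(k)},1)$. Then the full discretization satisfies

$$\|u-u_h\|_\Gamma\sim h^{3/2},\qquad\|u-P\lambda_h\|_\Gamma\sim h^2,\qquad\|y-y_h\|\sim h^2|\ln h|^{1/2}.$$

*Proof.* The upper bounds are in Theorem 4.7.

*The control.* On $E_*$, the function $\lambda$ differs from $l=\lambda(0)+sx_1$ by $O(h^2)$ in $L^2(E_*)$. For small $h$, only the bound $\lambda(0)$ affects the projections of $l$. Scaling and nonexpansiveness therefore give

$$m_h:=\int_{E_*}\delta=s\,h_*^2M_k(\xi_h)+O(h^{5/2}),\qquad\text{so}\qquad|m_h|\sim h^2 .$$

By (4.10), $\|u-u_h\|_\Gamma\ge h_*^{-1/2}|m_h|-Ch^2\gtrsim h^{3/2}$.

*The state.* Let $B_R$ be the disc of radius $R$ about $x_0$. Fix $R$ so small that $B_{3R}$ meets only one side of $\Omega$, and that $\lambda$ meets the bounds in $B_{3R}$ only at $x_0$. By Lemma 4.6, $\delta$ is $O(h^2)$ in $L^2$ on the union of the edges other than $E_*$ that meet $B_{2R}$. Let $\delta_{\rm far}$ be the part of $\delta$ on the edges that do not meet $B_{2R}$. By (4.10) and Lemma 5.4,

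$$\|y_h-y-m_h\mathcal K_{h_*}-S\delta_{\rm far}\|\lesssim h^2 .$$

Applying (2.2), with $p$ slightly above $2$, to a cutoff of the adjoint solution gives

$$\|S^*g\|_{L^\infty(\Gamma\setminus B_{2R})}\lesssim\|g\|+\|g\|_{L^4(\Omega\setminus B_R)}.$$

Since $\|\delta\|_{L^1}\lesssim h^2$, we conclude that

$$|(y_h-y-m_h\mathcal K_{h_*},g)|\lesssim h^2\big(\|g\|+\|g\|_{L^4(\Omega\setminus B_R)}\big). \tag{5.2}$$

The choice $g=\mathcal K_{h_*}$ yields

$$\|y-y_h\|\ge|m_h|\Big(\frac{|\ln h|}{2\pi}\Big)^{1/2}-Ch^2 .$$

*The postprocessed control.* For small $t$, choose a smooth $w\ge0$ supported in $(t/2,t)$, with $\int w=1$ and $\|w\|_\Gamma\lesssim t^{-1/2}$. Put $g=Sw$. Then $g\ge0$ by the maximum principle, and $\|g-\mathcal K_t\|\lesssim1$ by Lemma 5.4. Caccioppoli's inequality gives $\|g\|_{L^4(\Omega\setminus B_R)}\lesssim\|g\|$. For $h_*\le t$, we have $(\mathcal K_{h_*},g)\ge(\mathcal K_t,g)$. So (5.2) gives

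$$|(y_h-y,Sw)|\ge|m_h|\big(\|\mathcal K_t\|^2-C\|\mathcal K_t\|\big)-Ch^2\|\mathcal K_t\|,$$

with $C$ independent of $t$. We fix $t$ so small that the right-hand side is at least $h^2$. Now

$$\omega\langle\lambda-\lambda_h,w\rangle=(y_h-y,Sw)+(y_h-y,(S_h-S)w)+(y-y^d,(S_h-S)w).$$

The second term is $O(h^{5/2}|\ln h|^{1/2})$. Since $Sw\in H^2(\Omega)$, Lemmas 4.1 and 4.2 give $|N(Sw-S_hw)|\lesssim h$, so the third term is $O(h^3)$ by (4.2). Hence $|\langle\lambda-\lambda_h,w\rangle|\gtrsim h^2$.

By Theorem 4.7 and an inverse estimate, $\lambda_h\to\lambda$ uniformly on $[t/2,t]$. For small $h$ we therefore have $P\lambda_h-u=\lambda_h-\lambda$ on this interval, which completes the proof. ∎

### 5.3 The variational discretization with quadratic elements

For $k=2$, Theorems 4.5 and 5.3 leave a gap between the orders $2$ and $5/2$. We close it by constructing a group of boundary triangles on which the discrete flux cannot be exact for cubics, whatever the surrounding mesh.

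A *fan* is the triangulation of a triangle $M$ obtained by joining its apex $(0,\vartheta)$, $\vartheta>0$, to points $(X_i,0)$ with $X_0<\dots<X_n$. Let $e_0,\dots,e_n$ be the joining edges. After a reflection we may assume that $\mathbf a=(a_1,a_2)$ has $a_1\ge0$. We take all $X_i$ positive if $a_2\ge0$, and all negative otherwise. Then the trace $\hat v$ on each $e_i$ is taken from the left.

Let $\mathcal Z$ be the space of piecewise quadratic functions on the fan, each supplemented by a quadratic exterior trace on $e_0$. Let $\mathcal Z_0$ be the subspace whose traces $\hat\psi$ vanish on $e_0$ and $e_n$. Put $\mathcal Q=\operatorname{span}\{x_1^2x_2,\,x_1x_2^2,\,x_2^3\}$ and

$$a_M(\psi,w;\zeta)=\sum_{K\subset M}\Big((G(\psi,w),G(\zeta,0))_K+\eta\sum_{E\subset\partial K}h_E^{-1}\langle\psi-\hat\psi,\zeta-\hat\zeta\rangle_E\Big).$$

We shall use the following fact twice: a quadratic that vanishes on one edge of a triangle and is orthogonal to $\mathbb P_1$ on that triangle is zero.

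**Lemma 5.6.** There is a fan with the following property. If $\zeta\in\mathcal Z$ and $Q\in\mathcal Q$ satisfy

$$a_M(\psi,w;\zeta)=(\psi,-\Delta Q)_M+\langle w,\partial_nQ\rangle \tag{5.3}$$

for all $\psi\in\mathcal Z_0$ and all piecewise quadratic $w$ on the base, then $\zeta=0$ and $Q=0$.

*Proof. Step 1.* Fix $X_0,\dots,X_7$. We first prove the assertion for small $\vartheta$ under the additional conditions

$$\hat\zeta|_{e_i}(X_i,0)=0,\qquad i=1,\dots,6. \tag{5.4}$$

Stretch the fan to height one, which preserves $\mathcal Q$, and multiply (5.3) by $\vartheta$. Let $\Phi$ be the second component of the discrete gradient on the stretched fan. As $\vartheta\to0$, the finite linear system (5.3) converges to

$$(\Phi(\psi,w),\Theta)_M=0,\qquad\Theta:=\Phi(\zeta,0)-\partial_2Q .$$

Injectivity is an open condition, so it suffices to treat this limit.

Testing with $\psi=0$ shows that $\Theta=0$ on the base. Next take $w=0$ and, on a single triangle, let $\psi$ be $\partial_2\Theta$ times the barycentric coordinate that vanishes on the right edge. By (3.2), this shows that $\partial_2\Theta=0$. Hence $\Theta=0$.

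Parametrize $e_i$ by $(X_it,1-t)$, $0\le t\le1$. Testing $\Theta=0$ with $x_1^j$ on each triangle gives numbers $\nu_j$, independent of $i$, such that

$$\int_0^1(\hat\zeta-Q)|_{e_i}\,t^j\,dt=\nu_jX_i^{-j-1},\qquad j=0,1,2 .$$

Every cubic $c(t)$ with $t^3$-coefficient $c_3$ satisfies

$$\int_0^1(3-24t+30t^2)\,c(t)\,dt=c(1)-\frac{c_3}{20}.$$

We apply this to $c=(\hat\zeta-Q)|_{e_i}$. By (5.4),

$$3\nu_0X^2-24\nu_1X+30\nu_2-\tfrac1{20}X^3Q(X,-1)=0\qquad\text{for }X=X_1,\dots,X_6 .$$

This polynomial has degree at most five, so $\nu_0=\nu_1=\nu_2=0$ and $Q=0$. Thus all traces $\hat\zeta$ vanish. Now $\Phi(\zeta,0)=0$ makes $\zeta$ orthogonal to $\mathbb P_1$ on each triangle, and so $\zeta=0$.

*Step 2.* Fix such a $\vartheta$ and add the base points $X_i+q$, $i=1,\dots,6$. This creates six thin triangles. Suppose that (5.3) has nonzero solutions for a sequence $q\to0$. Normalize the nodal values of $\zeta$ together with the coefficients of $Q$, and pass to a nonzero limit.

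On a thin triangle, let $b$ and $b_+$ be the barycentric coordinates of the apex and of the right base vertex, and write

$$G=\mathsf g\,\nabla b_++\mathsf g_0\,\nabla b .$$

By the affine invariance of (3.2), the nodal values of $\mathsf g$ and $\mathsf g_0$ are linear functions of the nodal data, with coefficients independent of $q$. The area of the triangle is $\sim q$, while $|\nabla b_+|\sim q^{-1}$ and $|\nabla b|\sim1$.

The quantity $\mathsf g=qG_1$ does not involve the data on the base. It vanishes exactly when the function on the triangle is the $x_1$-independent extension of its left trace. Indeed, this extension has $G_1=0$. Conversely, if the left trace and $G_1$ vanish, then (3.2) shows first that the right trace vanishes, and then that the function is orthogonal to $\mathbb P_1$.

We now make three choices of test functions in (5.3).

1. Let $w=0$. On the thin triangles, let $\psi$ be $\zeta$ minus the extension of its left trace, and let $\psi=0$ elsewhere. Then $\mathsf g(\psi)=\mathsf g(\zeta)$, and (5.3) gives $q^{-1}|\mathsf g(\zeta)|^2\lesssim1$ for the nodal values. So the limit of $\zeta$ on each thin triangle is the extension of its left trace. Moreover, for test functions with $\mathsf g(\psi)=0$, the gradient terms on the thin triangles tend to zero.
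2. Let $\psi=0$, and let $w$ be the indicator function of one short base. Only the penalty term on that base survives in the limit. This yields (5.4).
3. Take any test pair for the fan of Step 1, transfer it by its nodal values, and extend $\psi$ across the thin triangles independently of $x_1$. By (5.4), the limit is equation (5.3) for the fan of Step 1.

By Step 1, the limit is zero. This is a contradiction, so the refined fan has the required property for small $q$. ∎

**Theorem 5.7.** Let $k=2$, and suppose that the solution has a junction. Then there is an admissible mesh family on which the variational discretization satisfies $\|u-u_h\|_\Gamma\sim h^2$.

*Proof.* By Lemma 5.2, there is a compact segment $\Sigma$ near the junction on which $u_a<\lambda<u_b$ and $|\lambda''|\ge1$. Near $\Sigma$ we have $u=\lambda$, so repeated use of local regularity shows that $z$ is smooth there. Choose admissible meshes that contain at least $c/h$ disjoint copies $M_j=x^j+hM$ of the fan of Lemma 5.6, with $x^j$ and the bases in $\Sigma$.

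Let $z_h\in V_h$ solve $B(\psi,0;z_h)=(L^*z,\psi)$ for all $\psi\in V_h$. Then $B(0,w;z_h)=-\langle S_h^*L^*z,w\rangle$, and hence

$$B(\psi,w;z_h)=(L^*z,\psi)+\epsilon\langle\partial_nz,w\rangle+\langle\varrho_h,w\rangle .$$

We use test pairs from Lemma 5.6 on $M_j$, extended by zero. For these, the diffusion part of $B$ is $\epsilon a_{M_j}$. All terms involve only $z_h|_{M_j}$ and its exterior trace on $e_0$.

Let $T$ be the quadratic Taylor polynomial of $z$ at $x^j$, and let $Q\in\mathcal Q$ be the cubic Taylor term. The polynomial $T$ vanishes on the axis, so

$$B(\psi,w;T)=(L^*T,\psi)+\epsilon\langle\partial_nT,w\rangle.$$

Subtract the two identities and put $\zeta(x)=h^{-3}(z_h-T)(x^j+hx)$. Then $(\zeta,Q)$ satisfies (5.3) up to a residual of size

$$O\big(h|\zeta|+h+h^{-5/2}\|\varrho_h\|_{\Gamma\cap M_j}\big),$$

where $|\cdot|$ denotes fixed norms on these finite-dimensional spaces. By Lemma 5.6, this residual bounds $|\zeta|+|Q|$. For small $h$ the term $h|\zeta|$ can be absorbed. Since $|\lambda''|\ge1$, we have $|Q|\gtrsim1$, and therefore $\|\varrho_h\|_{\Gamma\cap M_j}\gtrsim h^{5/2}$. Summing the squares gives $\|\varrho_h\|_\Sigma\gtrsim h^2$.

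By Theorem 4.5 and an inverse estimate, $\lambda_h\to\lambda$ uniformly on $\Sigma$. So $u_h-u=\lambda_h-\lambda$ on $\Sigma$ for small $h$. Now (4.8) and Lemma 4.4 give

$$h^2\lesssim\|\varrho_h\|_\Sigma\lesssim\|u-u_h\|_\Gamma+h^{5/2}.\qquad∎$$

## 6 Conclusions

For smooth data, constant coefficients and corner-graded meshes, the LDG method of [1] can reach order $5/2$ for the control and order $2$ for the state. Cubic elements with variational discretization attain both orders, and in the presence of a junction no fixed degree does better. The full discretization can misplace a mass of size $h^2$ on the edge containing the junction. This mass produces the logarithm in the state error and limits the postprocessed control to order $2$.

Our constants are not uniform in $\epsilon$, and we have not treated $k=1$ or variable coefficients. The lower bounds do not apply to meshes that are refined towards the junctions.

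## References

[1] P. Benner, M. Hinze, and H. Yücel, "A local discontinuous Galerkin method for Dirichlet boundary control problems," arXiv:2601.18969, 2026.

[2] M. Hinze, "A variational discretization concept in control constrained optimization: the linear-quadratic case," *Comput. Optim. Appl.*, vol. 30, pp. 45–61, 2005.

[3] C. Meyer and A. Rösch, "Superconvergence properties of optimal control problems," *SIAM J. Control Optim.*, vol. 43, pp. 970–985, 2004.

[4] E. Casas and J.-P. Raymond, "Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations," *SIAM J. Control Optim.*, vol. 45, pp. 1586–1611, 2006.

[5] T. Apel, M. Mateos, J. Pfefferer, and A. Rösch, "Error estimates for Dirichlet control problems in polygonal domains: quasi-uniform meshes," *Math. Control Relat. Fields*, vol. 8, pp. 217–245, 2018.

[6] T. Apel, M. Mateos, J. Pfefferer, and A. Rösch, "On the regularity of the solutions of Dirichlet optimal control problems in polygonal domains," *SIAM J. Control Optim.*, vol. 53, pp. 3620–3641, 2015.

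[7] K. Deckelnick, A. Günther, and M. Hinze, "Finite element approximation of Dirichlet boundary control for elliptic PDEs on two- and three-dimensional curved domains," *SIAM J. Control Optim.*, vol. 48, pp. 2798–2819, 2009.

[8] J. Pfefferer and B. Vexler, "Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains," *Numer. Math.*, vol. 157, pp. 1937–1974, 2025.

[9] S. May, R. Rannacher, and B. Vexler, "Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems," *SIAM J. Control Optim.*, vol. 51, pp. 2585–2611, 2013.

[10] W. Hu, J. Shen, J. R. Singler, Y. Zhang, and X. Zheng, "A superconvergent hybridizable discontinuous Galerkin method for Dirichlet boundary control of elliptic PDEs," *Numer. Math.*, vol. 144, pp. 375–411, 2020.

[11] W. Gong, W. Hu, M. Mateos, J. Singler, X. Zhang, and Y. Zhang, "A new HDG method for Dirichlet boundary control of convection diffusion PDEs II: Low regularity," *SIAM J. Numer. Anal.*, vol. 56, pp. 2262–2287, 2018.

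[12] J. Pfefferer and M. Winkler, "Finite element error estimates for normal derivatives on boundary concentrated meshes," arXiv:1804.05723, 2018.

[13] M. G. Larson and A. Massing, "$L^2$-error estimates for finite element approximations of boundary fluxes," arXiv:1401.6994, 2014.

[14] T. Horger, J. M. Melenk, and B. Wohlmuth, "On optimal $L^2$- and surface flux convergence in FEM," arXiv:1501.03003, 2015.

[15] G. Chen, P. Monk, and Y. Zhang, "$L^\infty$ norm error estimates for HDG methods applied to the Poisson equation with an application to the Dirichlet boundary control problem," arXiv:2005.07805, 2020.

[16] R. Schneider and G. Wachsmuth, "Achieving optimal convergence order for FEM in control constrained optimal control problems," *Proc. Appl. Math. Mech.*, vol. 15, 2015.

[17] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[18] V. A. Kozlov, V. G. Maz'ya, and J. Rossmann, *Elliptic Boundary Value Problems in Domains with Point Singularities*. American Mathematical Society, 1997.

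[19] S. J. Fromm, "Potential space estimates for Green potentials in convex domains," *Proc. Amer. Math. Soc.*, vol. 119, pp. 225–233, 1993.

[20] G. Savaré, "On the regularity of the positive part of functions," *Nonlinear Anal.*, vol. 27, pp. 1055–1074, 1996.

[21] P. Castillo, B. Cockburn, I. Perugia, and D. Schötzau, "An a priori error analysis of the local discontinuous Galerkin method for elliptic problems," *SIAM J. Numer. Anal.*, vol. 38, pp. 1676–1706, 2000.

[22] A. Veeser and P. Zanotti, "Quasi-optimal nonconforming methods for symmetric elliptic problems. III: Discontinuous Galerkin and other interior penalty methods," *SIAM J. Numer. Anal.*, vol. 56, pp. 2871–2894, 2018.
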